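# Diverse Caution in Routing Networks: How Much May Users Disagree?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider selfish routing with affine costs in which each user multiplies the congestion term by a personal factor $r$. Sekar, Zheng, Ratliff and Zhang showed that a *common* factor $r\in[1,2]$ never raises the social cost, on any network. We ask how far the factors may differ before this guarantee is lost, when all users share an origin and a destination. On every series-parallel network, any finite mixture of factors from $[4/3,5/3]$ keeps the guarantee. On every other undirected network, any two distinct factors in $[1,2]$ can break it. For series-parallel networks we determine the tolerable spread up to absolute constants: for factors in $[r_{\min},r_{\max}]\subseteq[1,2]$, it has order $\min\{r_{\min}-1,\ (2-r_{\max})^{1/4}\}$.

**Index Terms:** Selfish routing, heterogeneous uncertainty, series-parallel networks, tolls.

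## I. Introduction

Drivers choose routes according to the congestion they expect, and their expectations are rarely exact. Sekar et al. [1] model this by letting a user perceive an edge of true cost $a_ex+b_e$ as costing $ra_ex+b_e$. Users with $r>1$ are called *cautious*. The same equilibria arise when users are partly altruistic, or pay marginal-cost tolls and value money differently [2], [3].

Two theorems of [1] say that caution does not increase the social cost. The first holds on every network, but all users must share one factor $r\in[1,2]$. The second mixes such users with users who have $r=1$, but only on serially linearly independent networks, a small subclass of the series-parallel networks.

Real users never agree exactly, so we ask two questions: (i) *on which networks does the first theorem survive a small disagreement*, and (ii) *how large may the disagreement be?* Continuity answers neither. The benefit of a common factor can be arbitrarily small, and the errors caused by disagreement could accumulate over a large network.

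### A. Contributions

Throughout, costs are affine and there is one origin-destination pair. Call an interval $[r_{\min},r_{\max}]\subseteq[1,2]$ *safe* for a network if no population with factors in it ever does worse than users who know the true costs. Let $\varepsilon=r_{\max}-r_{\min}>0$.

- **(a)** If $\varepsilon\le\min\{r_{\min}-1,\,2-r_{\max}\}$, the interval is safe for every series-parallel network (Theorem 1). The size of the network and the number of user types play no role.
- **(b)** Let $\Delta=\min\{r_{\min}-1,\,(2-r_{\max})^{1/4}\}$. The interval is safe for every series-parallel network if $\varepsilon\le\Delta/5$ (Theorem 2). It is unsafe for a five-edge series-parallel network if $\varepsilon>33\Delta$ (Theorem 3).
- **(c)** An undirected network that is not series-parallel has no safe interval of positive length (Theorem 4).

As an application, we give a locally computed toll that never increases congestion on any affine series-parallel network. It needs only a positive lower bound on the users' price sensitivities.

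### B. Comparison with Other Results on Heterogeneous Users

Apart from [1], the closest work is that of Brown and Marden [2], who allow convex costs. They characterize the local tolls that never hurt on parallel networks. They also show that every useful local toll hurts on some network if sensitivities may approach zero. Yi and Wei [4] give conditions under which fully altruistic users help or hurt a given instance.

Another line of work bounds the *size* of the harm, for altruists with restricted path sets [5], perturbed costs [6], or approximate equilibria [7]. These upper bounds on the cost ratio exceed one, so they do not identify a safe interval. Cole, Lianeas and Nikolova [8] also single out series-parallel networks, but they compare the *perceived* cost of a diverse population with that of its average.

Two earlier statements about mixtures of $r=1$ and $r=2$ conflict. The preprint [9] asserts that such mixtures never hurt on series-parallel networks when all paths are available. The paper [1] asserts that they can hurt, but the flow in its Table I is not an equilibrium for the printed costs. Reading $x_{p_4}=1/20$ there, the cautious users perceive $13/3$ on their path and $23/6$ on the direct edge. Example 1 below shows that the conclusion of [1] is nevertheless the correct one.

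Our proofs use electrical flows and adapt two classical martingale tools, Tanaka's formula and Doob's maximal inequality [11]. We prove the versions we need.

### C. Organization

Section II gives the model. Section III proves the positive results and Section IV the negative ones. Section V treats tolls, and Section VI concludes. The lemmas are proved in the Appendix.

## II. Model and Preliminaries

Let $G$ be a finite undirected network with terminals $s,t$, in which every edge lies on a simple $s$–$t$ path. Edge $e$ has cost $C_e(x_e)=a_ex_e+b_e$, where $a_e,b_e\ge0$ and $x_e$ is its total load. There are finitely many types of nonatomic users, of total mass $\mu$, all travelling from $s$ to $t$. Type $\theta$ perceives the cost $r_\theta a_ex_e+b_e$.

### A. Nash Equilibrium Concept

A routing is a *Nash equilibrium* if every type uses only paths of least perceived cost. Equilibria exist, and they all induce the same edge costs [1, Proposition 1]. We write $x$ for an equilibrium of the given game, and $y$ for an equilibrium of the same game with every $r_\theta$ replaced by $1$.

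### B. Social Cost and Safe Intervals

The social cost is $\mathrm C(x)=\sum_e x_eC_e(x_e)$.

**Definition 1 (Safe Interval).** An interval $[r_{\min},r_{\max}]\subseteq[1,2]$ is *safe* for $G$ if $\mathrm C(x)\le \mathrm C(y)$ for all affine costs on $G$, all populations with factors in the interval, and all equilibria $x,y$.

We use the abbreviations
$$k=r_{\min}-1,\qquad \varepsilon=r_{\max}-r_{\min}>0,\qquad \eta=2-r_{\max},$$
so that $k+\varepsilon+\eta=1$. We also write $z^\pm=\max\{\pm z,0\}$.

### C. Notation and Graph Topologies

A network is *series-parallel* if it is a single edge, or two series-parallel networks joined in series or in parallel. In such a network, all $s$–$t$ paths through an edge traverse it in the same direction [10].

Fix a binary decomposition and call the subnetworks in it *blocks*. The blocks include $G$ and the edges. Every block $H$ other than an edge has two children $H_1,H_2$. We use three kinds of real functions on blocks, defined by the following rules.

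| | series block | parallel block |
|---|---|---|
| *flow* $f$ | $f_{H_1}=f_{H_2}=f_H$ | $f_{H_1}+f_{H_2}=f_H$ |
| *superflow* $F$ | $F_{H_1},F_{H_2}\ge F_H$ | $F_{H_1}+F_{H_2}\ge F_H$ |
| *tension* $v$ | $v_{H_1}+v_{H_2}=v_H$ | $v_{H_1}=v_{H_2}=v_H$ |

The traffic of each type is a flow. Write $\langle f,v\rangle=\sum_ef_ev_e$. Induction on blocks gives
$$\sum_{e\in H}f_ev_e=f_Hv_H,\qquad\text{and}\qquad \langle F,v\rangle\ge F_Gv_G\ \text{ if } v\ge0. \tag{1}$$

## III. Main Results

In this section $G$ is series-parallel. Put $\ell_e=C_e(x_e)$ and $u_e=a_ex_e$, so that a user with $r=1+\kappa$ perceives $\ell_e+\kappa u_e$. Let
$$E_0=\{e:y_e=0\},\qquad E_1=\{e:x_e>0,\ y_e>0\}.$$

To prepare for the theorems, we bound $\mathrm C(y)-\mathrm C(x)$ from below by a sum over edges. The first lemma replaces $y$ by the electrical flow on its support.

**Lemma 1.** *There are a flow $\beta\ge0$ with $\beta_G=\mu$ and a tension $V\ge0$ such that $\beta_e=0$ on $E_0$ and $V_e=a_e\beta_e$ off $E_0$. With $W=\sum_{e\in E_0}x_eV_e$,*
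$$\mathrm C(y)-\mathrm C(x)=\langle \ell,\beta-x\rangle+W .$$

The second lemma reduces many types to two classes. Let $k_1<\dots<k_N$ be the values of $r_\theta-1$, merging equal types. Add empty types if necessary so that $k_1=k$ and $k_N=k+\varepsilon$. Put $\delta_j=k_{j+1}-k_j$.

**Lemma 2.** *There are tensions $w^1,\dots,w^{N-1}$ such that $w^j_e\le u_e$ if $e$ carries a type $i\le j$, and $w^j_e\ge u_e$ if $e$ carries a type $i>j$. Moreover,*
$$\langle\ell,\beta-x\rangle\ \ge\ \Big\langle (k+\varepsilon)u-\sum_j\delta_j(u-w^j)^+,\ x-\beta\Big\rangle .$$

Since $\sum_j\delta_j=\varepsilon$, the two lemmas give $\mathrm C(y)-\mathrm C(x)\ge\sum_j(\delta_j/\varepsilon)T_j$, where
$$T_j=\big\langle (k+\varepsilon)u-\varepsilon(u-w^j)^+,\ x-\beta\big\rangle+W .$$
**It therefore suffices to prove $T_j\ge0$ for each $j$.** Fix $j$ and drop it from the notation. Let $x'$ be the flow of the types $i\le j$, let $x''=x-x'$, and let $W'=\sum_{e\in E_0}x'_eV_e$.

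The next two lemmas are our versions of Tanaka's formula and Doob's inequality.

**Lemma 3.** *Let $h$ be a tension, and let $F',F''\ge0$ be superflows with $F'+F''\ge x-\beta$ on every block. Then*
$$\langle h^+,x-\beta\rangle\le\langle h^-,F'\rangle+\langle h^+,F''\rangle .$$

**Lemma 4.** *Let $\xi\ge0$ be a flow. On blocks with $\xi_H>0$ define $\varphi_H=1-\beta_H/\xi_H$, and let $m_H\in[0,1]$ be the maximum of $\varphi^+$ over the blocks containing $H$, including $H$. For every bounded measurable $c\ge0$,*
$$\sum_{e:\,\xi_e>0}\xi_eV_e\int_0^{m_e}(\varphi_e-\sigma)\,c(\sigma)\,d\sigma\ \ge\ 0 .$$

From now on $\varphi,m$ refer to $\xi=x$, and $\varphi',m'$ refer to $\xi=x'$. We set $m=0$ where $x=0$, and $m'=0$ where $x'=0$. Note that
$$V_e=(1-\varphi_e)u_e\ \text{ on }E_1,\qquad \varphi_e=m_e=1\ \text{ if } e\in E_0,\ x_e>0. \tag{2}$$

Call a pair of superflows *admissible* if, on every block,
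$$0\le F'\le x',\qquad 0\le F''\le x'',\qquad F'+F''\ge x-\beta.$$

**Proposition 1.** *For every admissible pair,*
$$T\ \ge\ \sum_{e\in E_1}\big(k\,x_eu_e\varphi_e^2-\varepsilon L_e\big)+\eta W+\varepsilon W',$$
*where $L_e=u_e\varphi_e(F'_e-\varphi_ex'_e)^+$ if $\varphi_e\ge0$, and $L_e=u_e|\varphi_e|F''_e$ if $\varphi_e<0$.*

*Proof.* Put $h=V-w$ and $X=(u-w)^+$. By (1), $\langle V,x-\beta\rangle=0$. Lemma 3 therefore gives $T\ge W+\sum_e t_e$, where, omitting edge subscripts,
$$t_e=\big[(k+\varepsilon)(u-V)-\varepsilon(X-h^+)\big](x-\beta)-\varepsilon h^-F'-\varepsilon h^+F''.$$

If $x_e=0$, then $u=F'=F''=0$ and $X-h^+\ge-V$. Hence $t_e\ge kV\beta\ge0$.

Suppose $x_e>0$, so that $x-\beta=\varphi x'+\varphi x''$. Lemma 2 gives two facts.

- If $x'>0$, then $w\le u$. So $X-h^+=u-V-h^-$ and $h^-\le(u-V)^+$.
- If $x''>0$, then $w\ge u$. So $X=0$ and $h^+\le(V-u)^+$.

An absent class has zero superflow on $e$. Consequently,
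$$t_e=(u-V)\varphi\,\big[kx'+(k+\varepsilon)x''\big]-\varepsilon h^-(F'-\varphi x')-\varepsilon h^+(F''-\varphi x''). \tag{3}$$

On $E_0$ we have $\varphi=1$, so the last two terms contribute nonnegatively. Thus $t_e+xV\ge\eta xV+\varepsilon x'V$.

On $E_1$ we have $u-V=u\varphi$. If $\varphi\ge0$, the last term of (3) vanishes and the middle one is at least $-\varepsilon L_e$. If $\varphi<0$, the middle term vanishes and the last is at least $-\varepsilon L_e-\varepsilon u\varphi^2x''$. In both cases $t_e\ge kxu\varphi^2-\varepsilon L_e$. ∎

### A. Effect of Moderate Disagreement on Equilibrium Quality

**Theorem 1.** *If $r_{\max}-r_{\min}\le\min\{r_{\min}-1,\ 2-r_{\max}\}$, then $[r_{\min},r_{\max}]$ is safe for every series-parallel network. In particular, $[4/3,5/3]$ is safe for all these networks.*

*Remark.* The condition says that the interval stays inside $[1,2]$ when it is tripled about its midpoint. The depth of the network drops out because of Lemma 4, which controls the largest value of $\varphi$ over all levels of the decomposition by its values on the edges.

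*Proof.* The function $m$ does not decrease from a block to a child that carries traffic, and $\varphi\le m\le1$. Hence $F'=mx'$ and $F''=mx''$ form an admissible pair. Define
$$\Gamma_e=\frac{m_e(2\varphi_e-m_e)}{2-m_e}.$$
We claim that $kxu\varphi^2-\varepsilon L\ge\varepsilon xV\Gamma$ on $E_1$.

If $\varphi\ge0$, then $k\ge\varepsilon$ shows that the left side is at least $\varepsilon xu\varphi(2\varphi-m)$. By (2),
$$u\varphi(2\varphi-m)-V\Gamma=\frac{u(2\varphi-m)^2}{2-m}\ge0 .$$
If $\varphi<0$, then $u\le V$ and $\Gamma\le m\varphi$. The left side is then at least $\varepsilon xum\varphi\ge\varepsilon xV\Gamma$. This proves the claim.

On the used edges of $E_0$ we have $\Gamma=1$. Since $\eta\ge\varepsilon$, Proposition 1 yields
$$T\ge\varepsilon\sum_{e:\,x_e>0}x_eV_e\Gamma_e .$$
Apply Lemma 4 with $c(\sigma)=4/(2-\sigma)^2$. This function is increasing and $\int_0^mc=2m/(2-m)$, so
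$$\int_0^m(\varphi-\sigma)c(\sigma)\,d\sigma\le\Big(\varphi-\frac m2\Big)\frac{2m}{2-m}=\Gamma .$$
Hence $T\ge0$. ∎

### B. Disagreement Near the Optimal Level of Caution

At $r=2$ the equilibrium is socially optimal. Near this value, far more disagreement is tolerable than Theorem 1 allows.

**Theorem 2.** *Let $[r_{\min},r_{\max}]\subseteq[1,2]$. If*
$$r_{\max}-r_{\min}\le\tfrac15\min\{r_{\min}-1,\ (2-r_{\max})^{1/4}\},$$
*then the interval is safe for every series-parallel network.*

The proof of Theorem 1 spends $\varepsilon W$ on the edges that $y$ leaves empty, and only $\eta W$ is available. To spend less, we truncate $m$ at a small level $\tau$. The excess is assigned to the more cautious class as far as possible, using the following lemma.

**Lemma 5.** *Let $0<\tau<1$, $D=((1-\tau)x-\beta)^+$ and $K=(1-\tau)x''$. There is a superflow $\Phi$ with $\min\{D,K\}\le\Phi\le K$ and $\langle\Phi,V\rangle\le\langle D,V\rangle$.*

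*Proof of Theorem 2.* If $k\le1/5$, then $\varepsilon\le1/25$ and $\eta\ge19/25$, so Theorem 1 applies. Assume $k>1/5$, and put
$$\tau=(\varepsilon/k)^2\le\tfrac1{25},\qquad n=\min\{m,\tau\},$$
$$F'=\max\{n,m'\}\,x',\qquad F''=nx''+\Phi .$$

These are superflows with $0\le F'\le x'$ and $0\le F''\le x''$. To check that $F'+F''\ge x-\beta$, we need only consider blocks with $x>0$.

- If $\varphi\le\tau$, then $F'+F''\ge nx\ge\varphi x$.
- If $\varphi>\tau$ and $\Phi\ge D$, then $F'+F''\ge\tau x+D=x-\beta$.
- If $\varphi>\tau$ and $\Phi<D$, then $\Phi=K$. So $F''=x''$, while $F'\ge m'x'\ge x'-\beta$.

The pair is therefore admissible.

Consider an edge of $E_1$ and let $F=\max\{F',F''\}$. When $\varphi\ge0$, the bound $F'\le x'$ gives $(F'-\varphi x')^+\le(1-\varphi)F'$. By (2), for either sign of $\varphi$ we have $L\le\min\{u,V\}|\varphi|F$. The arithmetic-geometric mean inequality gives
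$$\varepsilon L\le\frac k2\,xu\varphi^2+\frac{k\tau}2\,\frac{VF^2}{x}.$$
Also $F^2/x\le2n^2x+m'^2x'+2\Phi$, because $\Phi\le x$. With $Q=\sum_{E_1}xu\varphi^2$, Proposition 1 becomes
$$T\ge\frac k2Q-\frac{k\tau}2\sum_{E_1}V\big(2n^2x+m'^2x'+2\Phi\big)+\eta W+\varepsilon W'. \tag{4}$$

We bound the three sums in turn. Each time we use $\sum_{E_1}xV(\varphi^+)^2\le Q$, which follows from (2).

First, Lemma 4 with $\xi=x$ and $c=\mathbf 1_{[0,\tau]}$ gives $\sum xV(n\varphi-n^2/2)\ge0$. We have $n\varphi\le n^2/4+(\varphi^+)^2$ on $E_1$, and $n\varphi\le\tau$ on $E_0$. Hence
$$\sum_{E_1}xVn^2\le4Q+4\tau W .$$

Second, Lemma 4 with $\xi=x'$ and $c=1$ gives $\sum x'Vm'^2\le4\sum x'V(\varphi'^+)^2$ in the same way. Since $\varphi'\le\varphi$,
$$\sum_{E_1}x'Vm'^2\le4Q+4W' .$$

Third, $D=\Phi=0$ where $x=0$. On $E_0$ we have $\Phi=K$, so $D-\Phi\le x'$. On $E_1$ we have $D=x(\varphi-\tau)^+\le x(\varphi^+)^2/(4\tau)$. Lemma 5 then gives
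$$\sum_{E_1}V\Phi\le\frac Q{4\tau}+W' .$$

Substituting these bounds into (4),
$$T\ge\frac k2\Big(\frac12-12\tau\Big)Q+(\eta-4k\tau^2)W+(\varepsilon-3k\tau)W' .$$
All three coefficients are nonnegative. Indeed, $\tau\le1/25$, $\;4k\tau^2=4\varepsilon^4/k^3\le500\varepsilon^4\le\eta$, and $3k\tau=3\varepsilon^2/k\le\varepsilon$. ∎

## IV. Tightness of Results: Negative Examples

### A. Series-Parallel Networks with Too Much Disagreement

Let $G_5$ be the network of [1, Fig. 3]. It has an edge $e_0$ from $s$ to $t$, two edges $e_1,e_2$ from $s$ to a node $v$, and two edges $e_3,e_4$ from $v$ to $t$.

**Example 1.** Give $e_0,\dots,e_4$ the costs $x/2+9$, $6x$, $3x+9$, $x$ and $4$. Twelve units of traffic have $r=1$, and one unit has $r=2$.

At equilibrium the first group sends ten units on $e_0$ and two on $e_1e_3$, at cost $14$. The cautious unit takes $e_2e_4$, with perceived cost $19$ and true cost $16$. Thus $\mathrm C(x)=184$.

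Without uncertainty the edge loads are $(72/7,\ 40/21,\ 17/21,\ 19/7,\ 0)$, and everyone pays $99/7$. Thus $\mathrm C(y)=184-1/7$.

The same network shows that Theorem 2 has the right order at both ends of $[1,2]$.

**Theorem 3.** *An interval $[r_{\min},r_{\max}]\subseteq[1,2]$ of length $\varepsilon>0$ is unsafe for $G_5$ if (i) $\varepsilon>33(r_{\min}-1)$, or (ii) $2-r_{\max}\le\varepsilon^4/1000$. In particular, it is unsafe if $\varepsilon>33\min\{r_{\min}-1,(2-r_{\max})^{1/4}\}$.*

*Proof.* Choose $p,q>0$ with $p+q=1$, numbers $u_1>u_2>0$ and $0\le u_4<1$, and a large $M$. Define
$$C_1(x)=\frac{u_1x}p,\qquad C_2(x)=\frac{u_2x}q+r_{\min}(u_1-u_2),$$
$$C_3(x)=\frac xp,\qquad C_4(x)=\frac{u_4x}q+r_{\max}(1-u_4),$$
$$C_0(x)=\frac{(1+u_2)x}M+r_{\min}(u_1-u_2).$$
Users with factor $r_{\min}$ send mass $M$ on $e_0$ and mass $p$ on $e_1e_3$. Users with factor $r_{\max}$ send mass $q$ on $e_2e_4$.

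This routing is an equilibrium. The first type is indifferent between $e_1$ and $e_2$ and prefers $e_3$ to $e_4$. The second prefers $e_2$ to $e_1$ and is indifferent between $e_3$ and $e_4$. Both are indifferent between $e_0$ and $e_2e_3$. The social cost is
$$\mathrm C(x)=(M+1)\ell_0-pk(u_1-u_2)+q(k+\varepsilon)(1-u_4).$$

We now construct $y$, sending $M-z$ on $e_0$ and $1+z$ through $v$. Define $A$ by $u_2+A=(p/u_1+q/u_2)^{-1}$. If $e_1$ and $e_2$ are both used, their common cost is
$$\ell_2+(u_2+A)z-kA .$$
In each case below, the cost from $v$ to $t$ has the form $\ell_3+Sz+S'$. The two costs must add up to that of $e_0$, which is $\ell_0-(1+u_2)z/M$. As $M\to\infty$, we obtain
$$z\to z_\infty=\frac{kA-S'}{u_2+A+S},$$
$$\mathrm C(y)-\mathrm C(x)\to\Lambda:=pk(u_1-u_2)-q(k+\varepsilon)(1-u_4)-(1+u_2)z_\infty .$$
It remains to make $\Lambda$ negative and to confirm which edges $y$ uses.

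*Case (i).* Take $p=q=1/2$, $u_1=1+12d$, $u_2=1$ and $u_4=1-2d$, with $d>0$ small. All loads change by $O(d)$, so all edges are used. With $B=d/(1-d)$ we have
$$A=\frac{6d}{1+6d},\qquad S=1-B,\qquad S'=(k+\varepsilon)B.$$
Hence
$$\Lambda=6kd-(k+\varepsilon)d-\frac{2\,(kA-(k+\varepsilon)B)}{2+A-B}=\frac32(33k-\varepsilon)d^2+O(d^3),$$
which is negative for small $d$.

*Case (ii).* Put $B=\varepsilon^2/100$ and $A=\varepsilon B/2$. Take
$$\frac qp=B,\qquad u_4=0,\qquad u_2=(4+A)B,\qquad u_1=u_2+\frac{A+A^2/4}{p}.$$
Direct substitution confirms that $u_2+A=(p/u_1+q/u_2)^{-1}$.

Let $y$ leave $e_4$ empty. Then $S=1+B$ and $S'=B$, so
$$z_\infty=-\frac{B-kA}{1+\omega},\qquad \omega=u_2+A+B\le6B .$$
Since $|z_\infty|\le B$ and $A\le u_2/8$, we have $|(u_2+A)z_\infty-kA|<u_2<\varepsilon$. For large $M$, both $e_1$ and $e_2$ therefore carry positive load, and $e_3$ costs less than $\ell_3+\varepsilon\le\ell_4$. So $y$ is an equilibrium.

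Rearranging the formula for $\Lambda$ gives
$$\Lambda=\frac{kA^2}4+\big(B-(1-\eta)q\big)-\frac{(A+B)(B-kA)}{1+\omega}.$$
The middle term equals $qB+\eta q\le B^2+\eta B$. Since $k\le1-\varepsilon$,
$$(A+B)(B-kA)\ge B^2-A^2+\varepsilon AB=B^2(1+\varepsilon^2/4).$$
Using $\omega\le0.06\,\varepsilon^2$, we conclude that
$$\frac\Lambda{B^2}\le\frac{\varepsilon^2}{16}+\frac\eta B-\frac{\varepsilon^2/4-\omega}{1+\omega}\le\Big(\frac1{16}+\frac1{10}-\frac{0.19}{1.06}\Big)\varepsilon^2<0. \qquad ∎$$

### B. Networks where Any Disagreement Can Hurt

We use the following result of Milchtaich [10]. Every undirected two-terminal network that is not series-parallel can be obtained from the Wheatstone network by repeatedly subdividing an edge, adding an edge between existing nodes, or extending a terminal by a new edge.

**Theorem 4.** *If the undirected network $G$ is not series-parallel, then no subinterval of $[1,2]$ of positive length is safe for $G$.*

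*Proof.* First take the Wheatstone network, with inner nodes $v,w$. Put $\delta=\varepsilon/2$, $c=\delta^2/2$ and $b=\delta(r_{\min}+r_{\max})/2$. Define
$$C_{sv}(x)=C_{wt}(x)=(1+\delta)x,\qquad C_{sw}(x)=C_{vt}(x)=x+b,\qquad C_{vw}(x)=c .$$
Let one unit with factor $r_{\min}$ take the path $s,v,w,t$, and one unit with factor $r_{\max}$ take $s,w,v,t$.

Each type perceives each of its two outer edges as cheaper than the alternative by $2c$, and pays $c$ to cross. Each therefore strictly prefers its own path. The social cost is $\mathrm C(x)=4+2\delta+2b+2c$.

Without uncertainty, the equilibrium puts $1+z$ on $sv$ and $wt$, puts $1-z$ on $sw$ and $vt$, and sends $2z$ from $v$ to $w$, where
$$z=\frac{b-c-\delta}{2+\delta}=\frac{\delta(k+\varepsilon/4)}{2+\delta}\in\Big(0,\frac\delta2\Big).$$
Everyone pays $2+\delta+b+\delta z$. Hence $\mathrm C(x)-\mathrm C(y)=\delta^2-2\delta z>0$.

Each of the three operations preserves this example. Give cost zero to one half of a subdivided edge and to a terminal extension. Give a prohibitively large constant cost to an added edge. ∎

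Theorems 1 and 4 together answer our first question.

**Corollary 1.** *An undirected two-terminal network has a safe subinterval of $[1,2]$ of positive length if and only if it is series-parallel.*

## V. Case Study: Tolls for Users with Unknown Price Sensitivity

Suppose now that users know the true costs, and that a user with price sensitivity $\sigma$ minimizes travel cost plus $\sigma$ times the toll. As in [2], the social cost excludes payments.

**Corollary 2.** *Consider a series-parallel network with affine costs and finitely many user types, all with sensitivity at least $\sigma_0>0$. The toll*
$$\frac1{\sigma_0}\Big(\frac53a_ex_e+b_e\Big)$$
*on each edge $e$ never raises the social cost above its untolled equilibrium value.*

*Proof.* A user of sensitivity $\sigma$ perceives $(1+\sigma/\sigma_0)(ra_ex_e+b_e)$, where
$$r=1+\frac{2\sigma}{3(\sigma_0+\sigma)}\in[4/3,5/3].$$
Apply Theorem 1. ∎

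This toll strictly improves Pigou's example, since every user then has $r>1$.

On parallel networks, the harmless tolls with the best price of anarchy are tuned so that the most sensitive users have $r=2$ [2, Corollary 4]. Theorem 3(ii) shows that this tuning can hurt on $G_5$, however narrow the range of sensitivities is, provided it is not a single point.

## VI. Conclusions and Future Work

With affine costs and a common origin and destination, the benefit of caution survives disagreement exactly on series-parallel networks. On that class, the tolerable spread shrinks linearly near $r=1$ and as a fourth root near $r=2$.

We have determined only the order of the threshold, and have not optimized the constants $1/5$ and $33$. The exact boundary remains open, as do the corresponding questions for polynomial costs and for several origin-destination pairs.

## Appendix

### A. Proof of Lemma 1

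Assign a resistance $R_H$ to each block with $y_H>0$. An edge has resistance $a_e$, and resistances add in series. A parallel block with only one used child inherits the resistance of that child. Otherwise it has resistance $R_{H_1}R_{H_2}/(R_{H_1}+R_{H_2})$, read as $0$ if both vanish.

Starting from $\beta_G=\mu$, route $\beta$ downward through the used blocks so that $V_H=R_H\beta_H$ agrees on used parallel children. In each maximal block with $y_H=0$, set $\beta=0$, inherit $V_H$ from the parent, and extend $V$ as any nonnegative tension.

Each edge used by $y$ is tight for the shortest-path distances from $s$ under the costs $C_e(y_e)$. Every $s$–$t$ path made of such edges is therefore shortest, and $\mathrm C(y)=\sum_e\beta_eC_e(y_e)$. Hence
$$\mathrm C(y)-\langle\ell,\beta\rangle=\sum_{e\notin E_0}V_e(y_e-x_e)=\langle V,y-x\rangle+W=W,$$
by (1). Finally, $\mathrm C(x)=\langle\ell,x\rangle$. ∎

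### B. Proof of Lemma 2

All functions in this proof are piecewise linear on $I=[k_1,k_N]$.

*A splitting fact.* Let $f_1,f_2$ be concave and $A$ affine. We claim that there are affine $A_1,A_2$ with
$$\min\{f_1,A_1\}+\min\{f_2,A_2\}=\min\{f_1+f_2,A\}. \tag{5}$$
If $f_1+f_2\le A$ on $I$, take large constants. Otherwise let $J$ be the closure of the interval $\{f_1+f_2>A\}$. Let $c_i$ be the affine function that agrees with $f_i$ at the ends of $J$.

The affine function $d=c_1+c_2-A$ is nonnegative on $J$ and vanishes at each end of $J$ that is interior to $I$. So $d\le0$ on $I\setminus J$. Take $A_1=c_1-d$ and $A_2=c_2$. By concavity, $A_i\le f_i$ on $J$ and $A_i\ge f_i$ off $J$, which proves (5).

*Construction.* Let $\psi_H(\kappa)$ be the least value of $\sum(\ell_e+\kappa u_e)$ over paths through $H$. It is concave, and it adds in series and takes minima in parallel. We build concave functions $\pi_H\le\psi_H$ such that $\pi(\kappa)$ is a tension for every $\kappa$.

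Start with $\pi_G=\psi_G$. At a parallel block, copy $\pi_H$ to both children. At a series block, start from $\psi_{H_1},\psi_{H_2}$ and apply (5) once for each affine piece of $\pi_H$. This gives concave functions $\pi_{H_i}\le\psi_{H_i}$ whose sum is $\min\{\psi_H,\pi_H\}=\pi_H$.

Let $x^i$ be the flow of type $i$. By (1) and the equilibrium condition,
$$\langle x^i,\pi(k_i)\rangle=x^i_G\,\psi_G(k_i)=\langle x^i,\ell+k_iu\rangle .$$
So the line $\ell_e+\kappa u_e$, which lies above $\pi_e$, touches it at $k_i$ whenever $e$ carries type $i$.

Define $w^j=(\pi(k_{j+1})-\pi(k_j))/\delta_j$. By concavity, each edge has an index $i$ with $w_e^j\ge u_e$ for $j<i$ and $w^j_e\le u_e$ for $j\ge i$. Every type carried by $e$ is such an index, which proves the first assertion. For such an $i$,
$$\pi_e(k_N)=\pi_e(k_i)+\sum_{j\ge i}\delta_jw_e^j\ \le\ \ell_e+k_Nu_e-\sum_j\delta_j(u_e-w_e^j)^+ .$$
When $x_e>0$, choosing a type carried by $e$ gives equality.

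Multiply by $\beta_e-x_e$, which is nonnegative when $x_e=0$, and sum over the edges. The left side sums to zero by (1), and the second assertion follows. ∎

### C. Proof of Lemma 3

For each series block define
$$\lambda_H=h_{H_1}^++h_{H_2}^+-h_H^+=h_{H_1}^-+h_{H_2}^--h_H^-\ \ge0 .$$
The two expressions agree because $h$ adds in series. Induction on blocks shows that every superflow $F$ satisfies
$$\langle h^\pm,F\rangle\ge h_G^\pm F_G+\sum_{H\text{ series}}\lambda_HF_H ,$$
with equality for flows. Since $x_G=\beta_G$,
$$\langle h^+,x-\beta\rangle=\sum_H\lambda_H(x_H-\beta_H)\le\sum_H\lambda_H(F'_H+F''_H)\le\langle h^-,F'\rangle+\langle h^+,F''\rangle. \qquad ∎$$

### D. Proof of Lemma 4

Fix $\sigma\ge0$, and consider the maximal blocks $H$ with $\xi_H>0$ and $\varphi_H>\sigma$. They are edge-disjoint. An edge with $\xi_e>0$ lies in one of them exactly when $m_e>\sigma$.

For each such block, (1) gives
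$$\sum_{e\in H}V_e\big((1-\sigma)\xi_e-\beta_e\big)=V_H\xi_H(\varphi_H-\sigma)\ge0 .$$
Edges with $\xi_e=0$ contribute nonpositive terms, which may be dropped. Summing over the blocks,
$$\sum_{e:\ \xi_e>0,\ m_e>\sigma}\xi_eV_e(\varphi_e-\sigma)\ge0 .$$
Multiply by $c(\sigma)$ and integrate over $[0,1]$. ∎

### E. Proof of Lemma 5

Set $\Phi_G=0=D_G$, and copy $\Phi$ to both children at each series block. At a parallel block, choose $\Phi_{H_i}\in[\min\{D_{H_i},K_{H_i}\},K_{H_i}]$ so that
$$\Phi_{H_1}+\Phi_{H_2}=\max\Big\{\Phi_H,\ \sum_i\min\{D_{H_i},K_{H_i}\}\Big\}.$$
This is possible because $\Phi_H\le K_H=K_{H_1}+K_{H_2}$. The result is a superflow with the required bounds.

At a parallel block we have $D_{H_1}+D_{H_2}\ge D_H$, and therefore
$$\Phi_{H_1}+\Phi_{H_2}-\Phi_H\le\min\{D_{H_1}+D_{H_2},K_H\}-\min\{D_H,K_H\}\le D_{H_1}+D_{H_2}-D_H .$$
Thus $D-\Phi$ is a superflow that vanishes at $G$. By (1), $\langle D-\Phi,V\rangle\ge0$. ∎
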